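# A Short Proof of the Average Return Optimality Equation under a Uniform Doeblin Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A dynamic programming model is studied with a Borel state space, a compact metric action space, a bounded continuous return and weakly continuous transition probabilities. The stationary policies are assumed to satisfy a multi-step Doeblin condition with common constants. We give a short proof of the theorem of Tijms that the average return optimality equation has a bounded continuous solution and that an optimal stationary policy exists. One elementary inequality replaces the ergodic theorem, the equicontinuity estimate and the Ascoli theorem in the original proof. Three further hypotheses of that proof turn out to be unnecessary. They can also be removed from his theorem on value iteration under a one-step scrambling condition.

KEY WORDS & PHRASES: *Dynamic programming, average return, Doeblin condition, optimality equation, span seminorm, value iteration.*

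## 1. INTRODUCTION

Let the state space $S$ be a nonempty Borel subset of a Polish space and let the action space $A$ be a nonempty compact metric space. Action $a$ in state $s$ earns $r(s,a)$ and leads to a new state with distribution $q(\cdot|s,a)$. Here $q$ is a Borel transition kernel and $r$ is a Borel function with $|r|\le M$.

A policy $\pi$ selects the action $a_t$ at each time $t=0,1,\dots$ as a Borel function of the history $(X_0,a_0,\dots,X_t)$. Let $F$ be the set of Borel maps $f:S\to A$. The stationary policy $f^{(\infty)}$ is given by $a_t=f(X_t)$. The average return of $\pi$ is

$$g(\pi,s)=\limsup_{t\to\infty}\frac1t\,E_\pi\Big\{\sum_{k=0}^{t}r(X_k,a_k)\,\Big|\,X_0=s\Big\},$$

and a policy is *average return optimal* if it maximizes this quantity for every $s$.

The main theorem of TIJMS [12, Theorem 2] solves the optimality equation for this criterion under continuity assumptions and a Doeblin condition on the stationary policies. Following ROSS [11], he shows that the relative discounted value functions are bounded and equicontinuous, and extracts a limit by the Ascoli theorem. The general results of HERNÁNDEZ-LERMA & LASSERRE [7, Theorem 5.5.4] and FEINBERG & LIANG [4, Theorem 3.2] also rest on equicontinuity. Fixed point proofs are known under one-step scrambling or minorization conditions (see HERNÁNDEZ-LERMA [6, Chapter 3] and JAŚKIEWICZ & NOWAK [8]), but the Doeblin condition of [12] does not imply these.

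We keep the idea of a vanishing discount and prove a single estimate: two functions with nearly equal residuals in the optimality equation are nearly equal up to a constant. This gives both the boundedness and the uniform convergence of the discounted approximations. The closest result we know is that of ZUREK & CHEN [13, Lemmas 4.3 and 4.4]. For finite unichain models they bound the distance to a solution by a multiple of the residual, with a constant given by deviation matrices or mixing times. Our Lemma 1 is an inequality of the same kind on a general state space. It presupposes no solution, so it can be used to construct one.

Section 2 contains the whole proof of the main theorem. Section 3 records the consequence for value iteration.

## 2. THE OPTIMALITY EQUATION FOR THE AVERAGE RETURN CRITERION

For a bounded Borel function $u$ on $S$ and for $f\in F$, write

$$\|u\|=\sup|u|,\qquad \operatorname{sp}(u)=\sup u-\inf u,\qquad P_fu(s)=\int_S u(y)\,q(dy|s,f(s)).$$

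Let $q_f^n(\cdot|s)$ be the $n$-step transition probabilities under $f^{(\infty)}$. We use three of the five assumptions of [12] and keep their labels.

**A1.** $r$ is continuous on $S\times A$.

**A2.** The map $(s,a)\mapsto q(\cdot|s,a)$ is weakly continuous.

**A5.** There exist an integer $\nu\ge1$ and constants $\rho,\gamma>0$ with the following property. Each $f\in F$ admits a $\sigma$-finite measure $\phi_f$ and a Borel set $C_f$ with $\phi_f(C_f)\ge\gamma$ such that, for every $s$, the $\phi_f$-absolutely continuous part of $q_f^\nu(\cdot|s)$ has density at least $\rho$ on $C_f$.

We do not need the other hypotheses of [12]. These are local compactness of $S$, assumption A3 (setwise continuity of $q$ in $a$, or compactness of $S$), and assumption A4 (continuity of $q$ in $s$ in total variation, uniformly in $a$).

Assumption A5 enters only through the following consequence, which holds with $\delta=\rho\gamma$ (cf. DOOB [2, pp. 197–198]).

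**D.** There exist an integer $\nu\ge1$ and $\delta>0$ such that $\operatorname{sp}(P_f^\nu u)\le(1-\delta)\operatorname{sp}(u)$ for all $f\in F$ and all bounded Borel $u$.

Indeed, under A5 every $q_f^\nu(\cdot|s)$ dominates the measure $m=\rho\,\phi_f(\cdot\cap C_f)$, and $\delta\le m(S)\le1$. Thus $P_f^\nu u(s)-\int u\,dm$ is the integral of $u$ against a nonnegative measure of mass $1-m(S)$. It therefore lies between $(1-m(S))\inf u$ and $(1-m(S))\sup u$, which gives D.

We use the standard selection theorem (BERTSEKAS & SHREVE [1, Propositions 7.32 and 7.33]): *if $S$ is metrizable, $A$ is compact metric and $H:S\times A\to\mathbb R$ is continuous, then $\max_aH(s,a)$ is continuous in $s$ and equals $H(s,f(s))$ for some Borel map $f$.*

Let $C(S)$ be the Banach space of bounded continuous functions on $S$. Under A1 and A2, the selection theorem shows that

$$Tu(s)=\max_{a\in A}\Big\{r(s,a)+\int_S u(y)\,q(dy|s,a)\Big\}$$

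maps $C(S)$ into itself, and that some $f\in F$ attains the maximum for all $s$. We call such an $f$ a *maximizer for $u$*. If $f_1$ and $f_2$ are maximizers for $u$ and $w$, then inserting each in the other maximum gives

$$P_{f_2}(u-w)\le Tu-Tw\le P_{f_1}(u-w).\tag{1}$$

In particular $\|Tu-Tw\|\le\|u-w\|$. Define the *residual* of $u$ by $Ru=Tu-u$. It does not change when a constant is added to $u$.

**LEMMA 1.** *Suppose that A1, A2 and D hold, and put $K=4\nu/\delta$. Then*

$$\operatorname{sp}(u-w)\le K\,\|Ru-Rw\|\qquad\text{for all }u,w\in C(S).$$

**PROOF.** Put $d=u-w$ and $\varepsilon=\|Ru-Rw\|$. After adding a constant to $u$, we may assume that $\sup d=c$ and $\inf d=-c$ for some $c\ge0$. Since $\|Tu-Tw-d\|=\varepsilon$, (1) gives

$$d\le P_{f_1}d+\varepsilon,\qquad -d\le P_{f_2}(-d)+\varepsilon.\tag{2}$$

Define $f\in F$ by $f=f_1$ on $\{d>0\}$ and $f=f_2$ elsewhere. Then both $d^+=\max(d,0)$ and $d^-=\max(-d,0)$ satisfy

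$$d^\pm\le P_fd^\pm+\varepsilon.$$

Where the left side is positive, this follows from (2) and $\pm d\le d^\pm$. Elsewhere it holds because the right side is nonnegative.

Put $Q=P_f^\nu$. Iterating $\nu$ times gives $d^\pm\le Qd^\pm+\nu\varepsilon$, so

$$\sup Qd^+\ge c-\nu\varepsilon,\qquad \sup Qd^-\ge c-\nu\varepsilon.$$

As $Qd^++Qd^-=Q|d|\le c$, the second inequality implies $\inf Qd^+\le\nu\varepsilon$. Hence, by D and $\operatorname{sp}(d^+)=c$,

$$c-2\nu\varepsilon\le\operatorname{sp}(Qd^+)\le(1-\delta)c.$$

Thus $\operatorname{sp}(d)=2c\le4\nu\varepsilon/\delta$. $\square$

The next lemma is the usual verification argument (cf. ROSS [11] and HASTINGS [5]).

**LEMMA 2.** *Suppose that A1 and A2 hold, and let $f$ be a maximizer for $u\in C(S)$. Then $g(\pi,s)\le\sup Ru$ and $g(f^{(\infty)},s)\ge\inf Ru$ for all $\pi$ and $s$.*

**PROOF.** Fix $X_0=s$. Conditioning on the history up to $(X_k,a_k)$ gives

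$$E_\pi\{r(X_k,a_k)+u(X_{k+1})-u(X_k)\}\le E_\pi\{Ru(X_k)\},$$

with equality for $\pi=f^{(\infty)}$. Sum over $k=0,\dots,t$. The terms in $u$ on the left telescope to a bounded quantity. Now divide by $t$ and let $t\to\infty$. $\square$

The following theorem contains Theorem 2 of [12].

**THEOREM 1.** *Suppose that A1, A2 and A5 hold or, more generally, that A1, A2 and D hold. Then there exist a constant $g$ and a function $v\in C(S)$ such that*

$$g+v(s)=\max_{a\in A}\Big\{r(s,a)+\int_S v(y)\,q(dy|s,a)\Big\}\qquad\text{for all }s\in S.\tag{3}$$

*Some $f\in F$ attains the maximum in (3) for all $s$. For every such $f$, the policy $f^{(\infty)}$ is average return optimal and $g(f^{(\infty)},s)=g$ for all $s$.*

**PROOF.** For $n\ge1$, the map $\frac n{n+1}T$ is a contraction of $C(S)$. Its fixed point $u_n$ satisfies $Ru_n=u_n/n$. From $(1+\frac1n)\|u_n\|=\|Tu_n\|\le M+\|u_n\|$ we get $\|u_n/n\|\le M$. Also $\|R0\|\le M$, so Lemma 1 with $w=0$ gives $\operatorname{sp}(u_n)\le2KM$.

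Fix a state $s^*$ and put $v_n=u_n-u_n(s^*)$ and $g_n=u_n(s^*)/n$. Then

$$Rv_n=g_n+v_n/n,\qquad |g_n|\le M,\qquad \|v_n\|\le2KM.$$

Pass to a subsequence along which the numbers $g_n$ converge, say to $g$. Along it, $Rv_n\to g$ uniformly. Since $v_n-v_m$ vanishes at $s^*$, Lemma 1 gives

$$\|v_n-v_m\|\le\operatorname{sp}(v_n-v_m)\le K\|Rv_n-Rv_m\|\to0$$

as $n,m\to\infty$ in the subsequence. So the subsequence converges uniformly to some $v\in C(S)$. As $R$ is continuous on $C(S)$, we obtain $Rv=g$, which is (3).

A maximizer $f$ for $v$ exists by the selection theorem. Lemma 2 then gives $g(\pi,s)\le g\le g(f^{(\infty)},s)$ for all $\pi$ and $s$, which proves the remaining assertions. $\square$

The two lemmas also give uniqueness. Lemma 2 determines $g$, and Lemma 1 then determines $v\in C(S)$ up to an additive constant.

The proof in [12] uses the discounted theory of MAITRA [9], geometric convergence to invariant distributions, an equicontinuity estimate, the Ascoli theorem, and a passage to the limit in two cases. The proof above quotes only the contraction principle and the selection theorem, both of which already underlie [9]. Its essential step is to combine two maximizers according to the sign of $u-w$. Combining decision rules state by state is a familiar device (see e.g. ORTNER [10]). Here it lets one stationary policy control both $d^+$ and $d^-$, so that A5 can be applied.

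This step matters because A5 concerns only powers of a single kernel. The usual proof that a power of $T$ contracts the span needs mixing of products $P_{f_1}\cdots P_{f_n}$ of different kernels (cf. FEDERGRUEN, SCHWEITZER & TIJMS [3]), and A5 does not provide this.

For example, let $S=\{0,1\}^2$, with two actions that send $(x,y)$ to $(y,\xi)$ and to $(\xi,x)$ respectively, where $\xi$ is a fresh fair bit. Under any stationary policy, a nonempty closed set of states contains a state with $x=y$, which can return to itself in one step. It also contains a state with $x\ne y$, which has two successors other than itself. So every closed set has at least three states, and there is a single recurrent class, which is aperiodic. Since $F$ is finite, A5 holds. Yet alternating the two actions preserves the initial bit $y$ forever.

## 3. CONVERGENCE OF VALUE ITERATION UNDER A SCRAMBLING CONDITION

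Theorem 3 of [12] uses A3, A4 and local compactness only to obtain a solution of (3), so they can be dropped there too. For completeness we include the argument, which is essentially that of [12]. The scrambling assumption is as follows.

**A5′.** There exist $\rho,\gamma>0$ with the following property. Any two pairs $(s_1,a_1)$, $(s_2,a_2)$ with $s_1\ne s_2$ admit a $\sigma$-finite measure $\phi$ and a Borel set $C$ with $\phi(C)\ge\gamma$ such that the $\phi$-absolutely continuous parts of both $q(\cdot|s_i,a_i)$ have density at least $\rho$ on $C$.

Put $\delta=\rho\gamma$. Subtracting the common measure $\rho\,\phi(\cdot\cap C)$ as in section 2 gives, for bounded Borel $u$ and $s_1\ne s_2$,

$$\int_S u(y)\,q(dy|s_1,a_1)-\int_S u(y)\,q(dy|s_2,a_2)\le(1-\delta)\operatorname{sp}(u).\tag{4}$$

In particular D holds with $\nu=1$.

**THEOREM 2.** *Suppose that A1, A2 and A5′ hold, and let $g,v$ be as in Theorem 1. Let $w_0\in C(S)$ and, for $n\ge1$, let $w_n=Tw_{n-1}$ and let $f_n$ be a maximizer for $w_{n-1}$. Then:*

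*(a) $\operatorname{sp}(Tu-Tw)\le(1-\delta)\operatorname{sp}(u-w)$ for all $u,w\in C(S)$.*

*(b) There is a constant $L$ such that $\|w_n-ng-v-L\|\le(1-\delta)^n\operatorname{sp}(w_0-v)$ for all $n\ge1$.*

*(c) For all $n\ge1$ and $s\in S$,*

$$\inf(w_n-w_{n-1})\le g(f_n^{(\infty)},s)\le g\le\sup(w_n-w_{n-1}),$$

*and the two outer terms converge to $g$ monotonically and exponentially fast.*

**PROOF.** (a) For $s_1\ne s_2$, apply the upper bound in (1) at $s_1$ and the lower bound at $s_2$, and use (4).

(b) By (1),

$$\inf(u-w)\le Tu-Tw\le\sup(u-w).\tag{5}$$

Put $e_n=T^nw_0-T^nv=w_n-ng-v$. The intervals $[\inf e_n,\sup e_n]$ are nested by (5), and their lengths are at most $(1-\delta)^n\operatorname{sp}(e_0)$ by (a). Take $L$ in their intersection.

(c) The inequalities follow from Theorem 1 and Lemma 2, since $Rw_{n-1}=w_n-w_{n-1}$. The outer terms are monotone by (5), and their difference is at most $(1-\delta)^{n-1}\operatorname{sp}(w_1-w_0)$ by (a). $\square$
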